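# Skip Connections Remove the Flat Global Minima of Deep Linear Networks, but Not the Flat Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinary weight decay leaves a deep linear network with continuous families of minima. Mehta, Chen, Tang and Hauenstein removed them by giving each weight its own random decay coefficient. We ask whether skip connections achieve the same with a single coefficient. For global minima they do. At every width, depth and positive coefficient, and for almost all labels, the global minima are nondegenerate. A network with $N$ layers has exactly $N^k$ of them, where $k$ is at most the width. For local minima they do not. If the width is at least two and the least-squares solution is invertible, every sufficiently deep network has exponentially many manifolds of spurious local minima, of dimension proportional to the depth. This happens although the loss generically has no continuous affine symmetry. In width $d$, flat minima occur for an open set of labels from depth $d+2$ on, and this depth is optimal for $d=2$.

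## I. Introduction

The loss surface of a neural network often contains *flat* stationary points, meaning solutions of the gradient equations that are not isolated. The Hessian is singular at such points, which hampers both second-order optimization and the counting of minima. The usual explanation is symmetry. In a deep linear network, for example, rotating a hidden layer changes neither the output nor the $L_2$ penalty.

Two remedies have been proposed. Mehta, Chen, Tang and Hauenstein [1] change the regularizer, drawing a separate coefficient for each weight. Orhan and Pitkow [2] change the architecture, and argue that skip connections eliminate singularities. The closing discussion of [1] suggests comparing the two. We make the comparison precise with the following question.

*If a deep linear network has skip connections and ordinary weight decay, are its minima isolated for generic data?*

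### A. Deep Linear Residual Networks

We consider $N\ge2$ layers $x\mapsto x+A_ix$ of width $d$. Put $W_i=I+A_i$ and $W=W_N\cdots W_1$. For data $X,Y\in\mathbb R^{d\times m}$ and $\lambda>0$, the loss is

$$L=\ell(W)+\frac\lambda2\sum_{i=1}^N\|W_i-I\|^2,\qquad \ell(W)=\frac12\|WX-Y\|^2,\tag{1}$$

where $\|\cdot\|$ is the Frobenius norm. Throughout, $\Sigma=XX^\top$ is invertible and the weights are real. A stationary point is *nondegenerate* if its Hessian is nonsingular, in which case it is isolated.

Up to a constant, $L$ depends on $Y$ only through $C=YX^\top$. The linear map $Y\mapsto C$ is onto. Hence a property of almost all $C$, or of an open set of $C$, holds for almost all $Y$, or for an open set of $Y$.

### B. Earlier Works on Regularized Loss Surfaces

Bottman, Cooper and Lerario [3] extended the result of [1]: a generic entrywise penalty makes all stationary points of any smooth loss nondegenerate. They also showed that ordinary weight decay fails to do so for plain linear networks, because of rotational symmetry, and asked for which losses it succeeds. Plain networks with weight decay are analyzed further in [4], [5].

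For the residual model with $\lambda=0$, Hardt and Ma [6] proved that stationary points whose blocks $A_i$ have spectral norm below one are global minima. Taghvaei, Kim and Mehta [7] treated $\lambda>0$ in the continuous-depth limit. They reduced stationarity to a single matrix equation and found non-global local minima numerically. Boix-Adserà [8] computed the minimal penalty when trainable embedding and unembedding matrices are added. For polynomial activations, skip connections were recently shown to break the symmetries of the parametrization [9]. None of these works decides whether the minima of (1) are isolated.

### C. Our Contribution

1. We prove that for almost all $Y$ the global minima of (1) are nondegenerate, and we count them exactly (Theorem 1). The depth, the width, $\lambda$ and the size of the weights are unrestricted.
2. We prove that for $d\ge2$ and *every* invertible $C$, deep networks have exponentially many manifolds of local minima (Theorem 2). Generically, no continuous affine symmetry accounts for them (Proposition 2).
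3. We show that flat minima occur for an open set of labels as soon as $N\ge d+2$, and that this threshold is exact in width two (Theorems 3 and 4).

Section II derives the conservation laws of the gradient equations. Section III treats global minima and Section IV treats flat local minima. Section V discusses the results.

## II. Algebraic Structure of the Gradient Equations

### A. Quantities Conserved Across Layers

Let $U_i=W_N\cdots W_{i+1}$, $V_i=W_{i-1}\cdots W_1$ and $R=C-W\Sigma$. The gradient equations are

$$\lambda(W_i-I)=U_i^\top RV_i^\top,\qquad i=1,\dots,N.\tag{2}$$

For $0\le i\le N$ define $J_i=\lambda^{-1}(W_N\cdots W_{i+1})^\top R\,(W_i\cdots W_1)^\top$. Note that $J_0=\lambda^{-1}W^\top R$ depends on the weights only through $W$. Multiplying (2) by $W_i^\top$ on either side gives

$$J_{i-1}=W_i^\top(W_i-I),\qquad J_i=(W_i-I)W_i^\top.\tag{3}$$

Taking antisymmetric parts, we find

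$$W_i-W_i^\top=J_0-J_0^\top\quad\text{for all }i.\tag{4}$$

Next let $P_i(s)=sJ_i+(1-s)J_i^\top+s(1-s)I$. By (3),

$$P_{i-1}(s)=\big(W_i^\top-(1-s)I\big)(W_i-sI),\tag{5}$$

and $P_i(s)$ is the product of the same two factors in the opposite order. So, if $\chi_i$ is the characteristic polynomial of $W_i$, then

$$\Delta(s):=\det P_0(s)=\det P_i(s)=\chi_i(s)\chi_i(1-s)\quad\text{for all }i\ge1.\tag{6}$$

Exchanging the factors of a matrix polynomial is the device of Moser and Veselov [10]. Equations (4) and (6) are finite-depth counterparts of the isospectral solutions in [7]. At finite depth, an eigenvalue $\alpha$ may turn into $1-\alpha$ from one layer to the next.

### B. A Criterion for Nondegeneracy

Call a matrix *resonant* if it has eigenvalues $\alpha,\beta$, possibly the same one, with $\alpha+\beta=1$. A resonant layer gives $\Delta$ a multiple root.

At a stationary point, let a dot denote the derivative in a direction $E=(E_1,\dots,E_N)$. Call $E$ *hidden* if it lies in the kernel of the Hessian and $\dot W=0$.

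**Lemma 1.** *(a) For almost all $Y$, every stationary point without a nonzero hidden direction is nondegenerate. (b) A stationary point without a resonant layer has no nonzero hidden direction.*

*Proof.* (a) We use Sard's theorem as in [1], with $C$ as the parameter. Regard $\nabla L$ as a function of the weights and $C$. A vector $E$ is orthogonal to all its derivatives in $C$ exactly when $\sum_iU_iE_iV_i=\dot W=0$. Thus the cokernel of the full Jacobian consists of the hidden directions. The zeros of $\nabla L$ with trivial cokernel form a manifold. Over any regular value of its projection to $C$, the Hessian is nonsingular.

(b) If $E$ is hidden, then $\dot J_0=0$, and (3) holds to first order along $E$. Suppose $\dot J_{i-1}=0$. The antisymmetric part of this equation says that $E_i$ is symmetric, and the equation becomes

$$E_i(W_i-I)+W_i^\top E_i=0.\tag{7}$$

This Sylvester operator has eigenvalues $\alpha+\beta-1\ne0$. Hence $E_i=0$ and $\dot J_i=0$, and induction gives $E=0$. ∎

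## III. Global Minima

Lemma 1 reduces our task to excluding resonant layers at global minima. Call a matrix *principal* if all its eigenvalues have real part at least $1/2$. We first show that all layers but one can be made principal.

### A. Two Adjacent Layers

For square matrices $A,B$, put $\Xi=A^\top+B-I$. Expanding the squares gives

$$\|A-I\|^2+\|B-I\|^2=\|\Xi\|^2-2\operatorname{tr}(BA)+d.\tag{8}$$

Call $(A,B)$ *optimal* if it minimizes (8) among pairs with the same product $BA$. Adjacent layers $(W_i,W_{i+1})$ of a global minimum are optimal.

**Lemma 2.** *Let $(A,B)$ be optimal with $A$ not principal. Then there is a pair $(A',B')$ with*

$$B'A'=BA,\qquad A'^\top+B'=A^\top+B,\qquad\|A'\|>\|A\|.$$

The first step of the proof is the degree-one case of the extremal approach to Fejér–Riesz factorization (cf. [11]).

*Proof.* Let $M=BA$ and $F=A^\top+B$. Form $F_+$ from $(FF^\top)^{1/2}$ by raising every eigenvalue below $1$ to $1$. Put $Q=F_+^2-M-M^\top$, so that $Q\succeq A^\top A+BB^\top$. The real symmetric matrices $Z$ with

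$$G(Z)=\begin{pmatrix}Z&M^\top\\M&Q-Z\end{pmatrix}\succeq0$$

form a compact set containing $A^\top A$. Let $Z_*$ be any element of maximal trace.

*Step 1: the complex range of $G(Z_*)$ contains no vector $w=(zy,y)$ with $y\ne0$ and $|z|<1$.* Otherwise $G(Z_*)\succeq\eta ww^*$ for some $\eta>0$. With $w'=(y,\bar zy)$ we have

$$ww^*+(1-|z|^2)\begin{pmatrix}yy^*&0\\0&-yy^*\end{pmatrix}=w'w'^*\succeq0.$$

Taking real parts shows that $Z_*+\eta(1-|z|^2)\operatorname{Re}(yy^*)$ is feasible. It has larger trace, a contradiction.

*Step 2: construction of $(A',B')$.* The case $z=0$ shows that $G(Z_*)$ has rank at most $d$. Hence there are real square matrices with

$$G(Z_*)=\begin{pmatrix}A'^\top\\B'\end{pmatrix}\begin{pmatrix}A'&B'^\top\end{pmatrix}.$$

Then $B'A'=M$, and $F'=A'^\top+B'$ satisfies $F'F'^\top=F_+^2$. Replacing the pair by $(OA',B'O^\top)$ for a suitable orthogonal $O$, we may assume $F'=F_+$. Now

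$$\|F_+-I\|\le\|(FF^\top)^{1/2}-I\|\le\|F-I\|,$$

with equality throughout only if $F=F_+$. By (8) and optimality, equality holds. Therefore $F'=F$, the matrix $\Xi$ is symmetric positive semidefinite, and $Q=A^\top A+BB^\top$.

*Step 3: the norm increases.* Differentiating the cost along $(e^{t\xi}A,Be^{-t\xi})$ gives $(A-I)A^\top=B^\top(B-I)$. Substituting $B=\Xi+I-A^\top$, we get

$$\Xi^2=A\Xi+\Xi A^\top-\Xi,\quad\text{equivalently}\quad A\Xi=\Xi B.\tag{9}$$

Let $A^\top v=\alpha v$ with $v\neq0$ and $\operatorname{Re}\alpha<1/2$. By (9),

$$\|\Xi v\|^2=(2\operatorname{Re}\alpha-1)\,v^*\Xi v\le0.$$

So $\Xi v=0$ and $Bv=(1-\alpha)v$. The range of $G(A^\top A)$ therefore contains $(\alpha v,(1-\alpha)v)$, where $|\alpha|<|1-\alpha|$. By Step 1, $A^\top A$ does not have maximal trace. Thus $\|A'\|^2=\operatorname{tr}Z_*>\|A\|^2$. ∎

The next lemma is a form of the uniqueness of extremal solutions of algebraic Riccati equations [12].

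**Lemma 3.** *A principal matrix $A$ is determined by $(A-I)A^\top$, and also by $A^\top(A-I)$.*

*Proof.* Suppose that $A\neq A'$ are principal and $(A-I)A^\top=(A'-I)A'^\top$. Comparing antisymmetric parts shows that $D=A-A'$ is symmetric. Then $D^2=AD+DA^\top-D$.

It follows that $A^\top$ preserves $\ker D$, so $A$ preserves the range of $D$. The restrictions $A_0,D_0$ to this range satisfy the same equation. Multiplying it by $D_0^{-1}$ and taking traces gives

$$\operatorname{tr}D=\sum_\alpha(2\operatorname{Re}\alpha-1),$$

where $\alpha$ runs over the eigenvalues of $A_0$. Each term is nonnegative. It is also nonzero, because $A_0^\top v=\alpha v$ implies $\|D_0v\|^2=(2\operatorname{Re}\alpha-1)v^*D_0v$. Hence $\operatorname{tr}D>0$. Exchanging $A$ and $A'$ gives $\operatorname{tr}D<0$, a contradiction. The second assertion follows by transposition. ∎

### B. A Normal Form

Let $T(s)=(W_N-sI)\cdots(W_1-sI)$, so that $T(0)=W$.

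**Proposition 1.** *For every $Y$, global minima with the same product $W$ have the same $T(s)$. Exactly one of them, the normal form, has $W_1,\dots,W_{N-1}$ principal. Consequently, the layers of a global minimum together have at most $d$ eigenvalues with real part below $1/2$, counted with multiplicity.*

*Proof.* Fix a global minimum. On the compact set of global minima with the same $T$, maximize $(\|W_1\|,\dots,\|W_{N-1}\|)$ lexicographically.

Suppose that some $W_i$ with $i<N$ is not principal. Lemma 2 and (8) give another global minimum with larger $\|W_i\|$, in which only layers $i$ and $i+1$ have changed. The matrices $W_{i+1}W_i$ and $W_i^\top+W_{i+1}$ are unchanged. By (4), so is $W_i-W_i^\top$. Hence $W_i+W_{i+1}$ and $T$ are unchanged, which contradicts maximality. So a normal form with the given $T$ exists.

The product $W$ determines $J_0$. By (3) and Lemma 3, it successively determines $W_1,J_1,\dots,W_{N-1}$ in a normal form. These layers are invertible, so $W_N$ is determined too. The normal form is therefore unique, and so is $T$. The last assertion follows from $\det T=\pm\prod_i\chi_i$. ∎

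### C. Regularity and Number of Global Minima

**Theorem 1 (Regularity of global minima).** *Fix $d$, $N$, $X$ and $\lambda>0$. For almost all $Y$, all global minima of $L$ are nondegenerate and have the same product $W$. There are exactly $N^k$ of them. Here $k\le d$ is the number of real irreducible factors of $\det T(s)$ whose roots have real part below $1/2$.*

*Proof.* *The product.* The minimum of $L-\frac12\|Y\|^2$ is a finite concave function of $C$. For each global minimum, $-W$ is a supergradient. A concave function is differentiable almost everywhere, so $W$ is unique for almost all $C$.

*Nondegeneracy.* At a stationary point with $W_1,\dots,W_{N-1}$ principal, (3) and Lemma 3 show that $W_N$ determines all the other layers. By (2), it then determines

$$C=W\Sigma+\lambda(W_N-I)V_N^{-\top}.$$

This defines a semialgebraic map $W_N\mapsto C$ on a semialgebraic set of matrices.

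The matrices $W_N$ for which $\chi_N(s)\chi_N(1-s)$ has a multiple root form a proper algebraic set. Semialgebraic maps do not increase dimension [13, Thm. 2.8.8], so the corresponding $C$ form a null set. For all other $C$, the polynomial $\Delta$ of the normal form has simple roots. Since $\Delta$ depends only on $J_0$, no global minimum has a resonant layer, and Lemma 1 applies.

*There are at most $N^k$ global minima.* Let $q_1,\dots,q_k$ be the factors in the statement. In the normal form they divide only $\chi_N$, which is squarefree. So each occurs once in $\det T$. Every global minimum thus assigns each $q_j$ to the unique layer whose characteristic polynomial it divides.

The roots of $\Delta$ come in pairs $\{\alpha,1-\alpha\}$, and each $\chi_i$ has exactly one root from each pair. No root has real part $1/2$, since then $1-\alpha=\bar\alpha$ and the real polynomial $\chi_i$ would have both. Hence the assignment determines every $\chi_i$.

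By (5), an eigenvector of $W_i$ for $\alpha$ lies in $\ker P_{i-1}(\alpha)$. This kernel is a line, because $\alpha$ is a simple root of $\det P_{i-1}$. So $J_{i-1}$ and $\chi_i$ determine $W_i$. By induction from $J_0$, the assignment determines the global minimum.

*Every assignment occurs.* The normal form assigns all factors to layer $N$. It suffices to move a single factor $q$ from $B=W_{i+1}$ to $A=W_i$.

The matrix $q(A)$ is invertible, and $q(A)\Xi=\Xi q(B)$ by (9). So the symmetric matrix $\Xi$ vanishes on $\mathcal V=\ker q(B)$. The restriction $B_0$ of $B-\frac12I$ to $\mathcal V$ has its eigenvalues in the open left half-plane. By Lyapunov's theorem, $GB_0+B_0^\top G=-I$ for some $G\succ0$. Let $D$ equal $G^{-1}$ on $\mathcal V$ and $0$ on $\mathcal V^\perp$. Then

$$BD+DB^\top-D=-D^2,\qquad DA=D-DB^\top,$$

where the second equation is $D\Xi=0$. Together these give $(B+D)(A-D)=BA$. The pair $(A-D,B+D)$ has the same $\Xi$, so by (8) it yields another global minimum.

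The matrix $B+D$ preserves $\mathcal V$ and agrees with $B$ on $\mathbb R^d/\mathcal V$. On $\mathcal V$ we have $B_0+G^{-1}=-G^{-1}B_0^\top G$. So each root $\alpha$ of $q$ has been replaced by $1-\alpha$, and the other eigenvalues of layer $i+1$ are unchanged. Only two layers were altered, so $q$ now belongs to layer $i$ and no other $q_j$ has moved. ∎

**Remark 1.** If $\det W<0$, some layer has a negative eigenvalue, so $k\ge1$. The global minimum is then not unique.

## IV. Flat Local Minima

### A. Flatness Without Symmetry

From now on $d\ge2$. For a unit vector $u$, let

$$S_a(u)=aI-(2a-1)uu^\top,\qquad c=a(a-1).$$

This matrix has eigenvalue $1-a$ along $u$ and eigenvalue $a$ on $u^\perp$. Both $S_a(u)$ and $aI$ solve $A^\top(A-I)=cI$.

*Example 1:* Take $d=2$, $N=4$, $\lambda=1$, $X=I$ and

$$Y=\frac18\begin{pmatrix}6&51\\-30&-15\end{pmatrix}.$$

Let $W_i=S_2(u_i)$, where $u_3=(1,0)^\top$, $u_4=(1,1)^\top/\sqrt2$, and $u_1,u_2$ is *any* orthonormal pair. Then

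$$W_2W_1=-2I,\qquad W=\begin{pmatrix}1&6\\-3&-2\end{pmatrix},\qquad R=2W^{-\top},$$

and (2) holds. This is a circle of stationary points. Since $2\|W^{-1}\|^2=25/64<1$, the function $\ell+2\log|\det|$ has positive definite Hessian at $W$. Lemma 4 below then shows that the circle consists of local minima.

The next proposition applies to this example and to almost all data.

**Proposition 2.** *Let $N\ge3$, let $C$ be invertible, and let $C+C^\top$ have distinct eigenvalues. Then no nontrivial one-parameter group of affine maps of the weight space preserves $L$.*

*Proof.* Let the generator be $\dot W_i=b_i+\sum_jM_{ij}(W_j)$ with $M_{ij}$ linear. Sort the identity $\dot L=0$ by its degree in each layer. For $E=b_i$, and for $E=M_{ij}(W_j)$ with $j\ne i$, the term $\langle U_iEV_iX,WX\rangle$ is alone in its multidegree. It therefore vanishes identically. Setting $W_i=E$ with the other layers invertible gives $E=0$.

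So the group acts by a linear map $g_i$ on each layer, and it preserves each homogeneous part of $L$. The parts of degree two and one show that $g_i$ is orthogonal and fixes $I$.

Take $i<j<N$, and set all layers other than $i,j,N$ to $I$. The part of degree $N$ gives

$$\langle C,g_N(D)g_j(B)g_i(A)\rangle=\langle C,DBA\rangle.\tag{10}$$

Since $C$ is invertible, $g_j(B)g_i(A)$ depends only on $BA$. It thus equals both $g_i(BA)$ and $g_j(BA)$. Hence $g_1=\dots=g_{N-1}$ is a group of orthogonal algebra automorphisms. Its generator is $A\mapsto[\xi,A]$ with $\xi$ antisymmetric.

By (10) with $B=D=I$, the matrix $\xi$ commutes with $C$, and hence with $C+C^\top$. This forces $\xi=0$. Finally, (10) shows that $g_N$ is trivial. ∎

### B. Construction of Flat Minima

Fix $a>1$ and a set $\mathcal K\subseteq\{1,\dots,N\}$ of size $K$. Let $\mathcal M\cong(\mathbb{RP}^{d-1})^K$ consist of the weights with $W_i=S_a(u_i)$ for $i\in\mathcal K$ and $W_i=aI$ otherwise. Since $\det W$ is constant on $\mathcal M$, the product map has rank at most $d^2-1$ there. Call a point of $\mathcal M$ *regular* if this rank is attained.

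**Lemma 4.** *Let $W^\circ$ be a nondegenerate local minimum of $\ell(W)+\lambda c\log|\det W|$ on the invertible matrices. Then every point of $\mathcal M$ with product $W^\circ$ is a local minimum of $L$. Near a regular point, these points form a manifold of dimension $(d-1)(K-d-1)$.*

*Proof.* Because the determinant is multiplicative,

$$L=\Big[\ell(W)+\lambda c\log|\det W|\Big]+\lambda\sum_{i=1}^Nh(W_i),\tag{11}$$

where $h(A)=\frac12\|A-I\|^2-c\log|\det A|$.

The gradient $A-I-cA^{-\top}$ of $h$ vanishes at $aI$ and at every $S_a(u)$. In an orthonormal eigenbasis with eigenvalues $w_p$, the Hessian form is

$$\sum_{p,r}\Big(E_{pr}^2+\frac{c}{w_pw_r}E_{pr}E_{rp}\Big).$$

Its terms are of three kinds.

- The terms with $p=r$ have positive coefficients.
- A pair $p\ne r$ with $w_p=w_r=a$ contributes a positive definite form, because $0<c/a^2<1$.
- A pair with eigenvalues $a$ and $1-a$ contributes $(E_{pr}-E_{rp})^2$.

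So the Hessian is positive definite at $aI$. At $S_a(u)$ it is positive semidefinite, and its kernel is the tangent space of the critical manifold $\{S_a(u)\}$. By the Morse–Bott lemma, all these points are local minima of $h$.

Every summand of (11) thus has a local minimum at the points in question. Near a regular point, the fiber has dimension $K(d-1)-(d^2-1)=(d-1)(K-d-1)$. ∎

We must now determine which products occur. Put $\epsilon=1-1/a\in(0,1)$, so that $S_a(u)=aH_\epsilon(u)$ with

$$H_\epsilon(u)=I-(1+\epsilon)uu^\top.$$

Let $\Pi_{\epsilon,K}=H_\epsilon(u_K)\cdots H_\epsilon(u_1)$, regarded as a function of $u_1,\dots,u_K$.

**Lemma 5.** *(a) If $K\ge d+1$ and $\epsilon>0$ is small, then $\Pi_{\epsilon,K}$ has a regular point.*

*(b) For each compact set $\mathcal C$ of matrices of determinant $\pm1$, there is $\epsilon_0\in(0,1)$ with the following property. If $0<\epsilon\le\epsilon_0$, $K\ge5d$, and $M\in\mathcal C$ has determinant $(-1)^K$, then $\Pi_{\epsilon,K}=\epsilon^{K/d}M$ at some regular point.*

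*Proof.* Let $O$ be orthogonal with columns $e_i$, and let $\Gamma=(\gamma_{ij})$ be strictly upper triangular. Let $u_i$ be the normalization of $e_i+\epsilon\sum_{j>i}\gamma_{ij}e_j$, and put

$$\Phi_\epsilon(O,\Gamma)=-\epsilon^{-1}\Pi_{\epsilon,d}\in SL_d(\mathbb R).$$

At $\epsilon=0$ the factors are $I-e_ie_i^\top$ and their product is zero. So $\Phi_\epsilon$ extends analytically to $\epsilon=0$. There the $i$-th factor has derivative

$$-e_ie_i^\top-\sum_{j>i}\gamma_{ij}(e_ie_j^\top+e_je_i^\top).$$

In the product rule, it is multiplied on the left by the projector onto $\operatorname{span}(e_1,\dots,e_i)$ and on the right by the projector onto $\operatorname{span}(e_i,\dots,e_d)$. Summing over $i$ gives

$$\Phi_0(O,\Gamma)=O(I+\Gamma)O^\top.$$

Every real unipotent matrix has this form.

(a) Further invertible factors cannot lower the rank, so let $K=d+1$. Take $O=I$, let $U=I+\Gamma$ be a single Jordan block, and let $u$ be a cyclic unit vector for $U$.

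Differentiate $H_\epsilon(u)\Phi_\epsilon$, and multiply by $H_\epsilon(u)^{-1}$ on the left and by $\Phi_\epsilon^{-1}$ on the right. Varying $u$ produces the matrices $ue^\top-\epsilon eu^\top$ with $e\perp u$. At $\epsilon=0$, varying $O$ and $\Gamma$ produces all matrices $\xi-U\xi U^{-1}$, since every $\xi$ is antisymmetric plus upper triangular.

At $\epsilon=0$, a matrix that annihilates both families under the trace pairing commutes with $U$ and has $u$ as an eigenvector. It is therefore scalar. So the two families span a space of dimension $d^2-1$, and this persists for small $\epsilon$.

(b) By Sourour's theorem [14], every nonscalar matrix in $SL_d(\mathbb R)$ is a product of two real unipotent matrices. By Sard's theorem, the product of two copies of $\Phi_0$ is then a submersion somewhere. Its values at such points form a nonempty open set. Given $M'\in SL_d(\mathbb R)$, choose $M_0$ in this set with $M_0^{-1}M'$ nonscalar. Writing $M'=M_0(M_0^{-1}M')$, we see that the product of four copies of $\Phi_0$ attains $M'$ at a point where it is a submersion.

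The implicit function theorem and compactness now give $\epsilon_0$ such that $\Pi_{\epsilon,4d}$ attains $\epsilon^4M'$ at a regular point, for all $0<\epsilon\le\epsilon_0$ and all $M'\in(\mathrm O(d)\,\mathcal C)\cap SL_d(\mathbb R)$.

It remains to choose the other $r=K-4d\ge d$ factors with product $\epsilon^{r/d}O'$ for some orthogonal $O'$. Then $\det O'=(-1)^K$, and we take $M'=O'^\top M$. This choice is the case $P=\epsilon^{2r/d}I$ of the following claim, of Schur–Horn type.

*If $0\prec P\preceq I$, $\operatorname{rank}(I-P)\le r$ and $\det P=\epsilon^{2r}$, then $P=\Pi_{\epsilon,r}^\top\Pi_{\epsilon,r}$ for some $u_1,\dots,u_r$.*

The case $r=0$ is trivial. For $r\ge1$, let $D=I-P$. Its nonzero eigenvalues satisfy $\prod_j(1-\delta_j)=\epsilon^{2r}$, so the largest is at least $1-\epsilon^2$. Choose a unit vector $u$ as follows.

- If $\operatorname{rank}D<r$, take a top eigenvector.
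- If $\operatorname{rank}D=r$, the smallest $\delta_j$ is at most $1-\epsilon^2$. Take a unit vector $x$ in the range of $D$ with $x^\top Dx=1-\epsilon^2$, and put $u=D^{1/2}x/\sqrt{1-\epsilon^2}$.

In both cases $H_\epsilon(u)^2-P=D-(1-\epsilon^2)uu^\top$ is positive semidefinite of rank at most $r-1$. Apply the induction hypothesis to $H_\epsilon(u)^{-1}PH_\epsilon(u)^{-1}$. ∎

**Theorem 2 (Flat minima of deep networks).** *Let $d\ge2$, let $C$ be invertible, and let $\lambda_0>0$. There are $\rho\in(0,1/2)$ and $N_0$ such that the following holds for all $0<\lambda\le\lambda_0$ and $N\ge N_0$. For every $\mathcal K\subseteq\{1,\dots,N\}$ whose size satisfies*

$$5d\le K\le\rho N,\qquad(-1)^K=\operatorname{sign}\det C,$$

*the loss $L$ has a manifold of non-global local minima of dimension $(d-1)(K-d-1)$. On this manifold, $\det W_i<0$ exactly for $i\in\mathcal K$.*

In particular, the sets with $K\ge\rho N-2$ give exponentially many disjoint manifolds, each of dimension proportional to $N$.

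*Proof.* The least-squares solution $W(0)=C\Sigma^{-1}$ is invertible and is a nondegenerate minimum of $\ell$. By the implicit function theorem, it continues to a path $W(\tau)$, $0\le\tau\le\tau_0$, of invertible nondegenerate local minima of $\ell+\tau\log|\det|$.

Apply Lemma 5(b) to the compact set of matrices $W(\tau)/|\det W(\tau)|^{1/d}$. Recall that $a=1/(1-\epsilon)$ and $c=\epsilon/(1-\epsilon)^2$. Decrease $\epsilon_0$ so that $\lambda_0c\le\tau_0$ whenever $\epsilon\le\epsilon_0$. Then $\mathcal M$ has a regular point with product $W(\lambda c)$, provided that

$$(1-\epsilon)^{-dN}\epsilon^K=|\det W(\lambda c)|.\tag{12}$$

The right side of (12) stays between two positive constants. The left side tends to $0$ as $\epsilon\to0$. Choose $\rho\in(0,1/2)$ with $\kappa=(1-\epsilon_0)^{-d}\epsilon_0^{\rho}>1$. At $\epsilon=\epsilon_0$, the left side is at least $\kappa^N$. So for large $N$, equation (12) has a solution $\epsilon\in(0,\epsilon_0)$, and Lemma 4 applies.

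The layers have $K>d$ negative eigenvalues in total. By Proposition 1, these minima are not global. ∎

**Remark 2.** For fixed $K$, (12) gives $\epsilon=O(\log N/N)$. The product $W$ therefore tends to the least-squares solution as $N\to\infty$. The penalty, which equals $\frac\lambda2[Ka^2+(dN-K)(a-1)^2]$, tends to $\lambda K/2$. So there are flat minima that fit the data almost optimally and have loss within $O(\lambda d)$ of the global minimum.

### C. The Depth at Which Flat Minima Appear

**Theorem 3 (Flat minima at small depth).** *Let $d\ge2$ and $N\ge d+2$. For every $X$ and $\lambda>0$, there is a nonempty open set of $Y$ for which $L$ has a manifold of local minima of dimension $(d-1)(N-d-1)$.*

*Proof.* Take $K=N$ and fix the vectors $u_i$ of a regular point from Lemma 5(a). The minors of the Jacobian are polynomials in $\epsilon$. So these vectors give a regular point for all but finitely many $\epsilon$, and in particular for all large $a$.

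The equation $|\det W|=a^{(d-1)N}(a-1)^N$ defines $a>1$, and hence $c$, as smooth functions of an invertible matrix $W$. The derivative of $\log c$ with respect to $\log|\det W|$ lies in $(0,1/N]$. As $a$ and the $u_i$ vary, the products at regular points fill an open set of matrices.

Put $\Psi(W)=W\Sigma+\lambda c(W)W^{-\top}$. If $C=\Psi(W)$, then $W$ is a stationary point of $\ell+\lambda c\log|\det|$, with $c$ frozen at $c(W)$.

At our regular point, $W^{-1}$ has spectral norm at most $(a-1)^{-N}$. Thus $c\|W^{-1}\|^2\to0$ as $a\to\infty$. Both the Hessian of $\ell+\lambda c\log|\det|$ and the derivative of $\Psi$ then tend to the positive definite operator $E\mapsto E\Sigma$. For large $a$, the map $\Psi$ is therefore a local diffeomorphism, and Lemma 4 applies to all $C$ near $\Psi(W)$. ∎

**Theorem 4 (Sharpness in width two).** *If $d=2$ and $N\le3$, then for almost all $Y$ every stationary point of $L$ is nondegenerate.*

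*Proof.* By Lemma 1, we need only consider stationary points with a resonant layer. Apart from one family, we show that the pairs of such weights and matrices $C$ form a semialgebraic set of dimension at most $3$. The corresponding $C$ then form a null set.

First, $A^\top(A-I)=J$ has finitely many solutions unless $J$ is scalar. Indeed, with $Z=A-\frac12I$, the equation prescribes $Z^\top Z$ and $Z-Z^\top$. In a suitable orthonormal basis, $Z=O\operatorname{diag}(p_1,p_2)$ with $p_1,p_2\ge0$ fixed and $O$ orthogonal of angle $\phi$. Then $z_{21}-z_{12}=(p_1\pm p_2)\sin\phi$. Infinitely many solutions require $p_1=p_2$ and $J=J^\top$, so that $J$ is scalar. The same holds for $(A-I)A^\top=J$.

By (3) and (4), stationary points are thus of two types.

- **Type I.** No $J_i$ is scalar. Any one layer determines the others up to finitely many choices.
- **Type II.** All layers are symmetric and all $J_i$ equal $cI$. Each layer is $aI$, $(1-a)I$ or $S_a(u)$, where $a\ge1/2$ and $c=a(a-1)$.

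*Suppose at least two layers are singular.* Let $W_i$ be the first and $W_j$ the last. Then $V_i$ and $U_j$ are invertible. By (2), the weights determine $U_i^\top R$ and $RV_j^\top$, and both are nonzero. So they determine $R$, and hence $C$, up to one parameter. It suffices to show that the weights have at most two parameters.

Since $U_i$ is singular, (2) shows that $W_i-I$ is singular. So $W_i$ has eigenvalues $0$ and $1$, and lies in a two-dimensional family. This settles Type I. In Type II the layers are orthogonal projections, and three parameters would require three projections of rank one. But then $\lambda(W_2-I)=W_3RW_1$ forces $W_1=W_3=I-W_2$.

*Suppose at most one layer is singular.* By (2), the weights determine $C$. Resonant matrices form a hypersurface, so Type I has dimension at most $3$. So does Type II, except for the family

$$N=3,\qquad W_i=S_a(u_i),\qquad a>\tfrac12,\quad a\ne1.$$

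On this four-dimensional family, $C=W\Sigma+\lambda cW^{-\top}$. Almost every $C$ is a regular value of this map. For such $C$, let $E$ be a hidden direction.

If $\dot J_{i-1}=0$, then $E_i$ is symmetric and satisfies (7). This makes $E_i$ tangent to the circle $\{S_a(u)\}$ and gives $\dot J_i=0$. By induction, $E$ is tangent to the family, with $\dot a=0$. Since $\dot W=0$, we get $\dot C=0$, and regularity forces $E=0$. Lemma 1(a) completes the proof. ∎

## V. Conclusions and Discussion

*Skip connections and generalized regularization.* For global minima, skip connections can replace the random coefficients of [1], with generic labels supplying the needed genericity. For the whole loss surface they cannot, since a generic entrywise penalty makes every stationary point nondegenerate [3]. Replacing the identity in each skip connection by an arbitrary orthogonal matrix does not help. Orthogonal changes of basis in the layers turn that model into (1) with rotated labels.

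*Flatness and symmetry.* In [1], flat stationary points are attributed to continuous symmetries, and [3] identifies rotational symmetry as an obstruction to regularization by weight decay. Theorem 2 and Proposition 2 exhibit network losses that have no such symmetry, yet keep flat minima for a whole interval of $\lambda$. The mechanism is (11). Each term $h(W_i)$ is invariant under orthogonal conjugation of its own layer, while the data constrain only the $d^2$ entries of the product. The layers involved have negative determinant, so they are absent from the near-identity regime of [6] and from the continuous-depth model of [7].

*Open cases.* For $d\ge3$, we have not determined the least depth at which flat minima occur for an open set of labels. Theorem 3 bounds it by $d+2$. We have also not classified all flat stationary points, or treated singular $XX^\top$.
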